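# Approximation Schemes for Vertex-Cuts in Minor-Free and Sparse Induced-Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic $(1+\epsilon)$-approximation algorithm for minimum quotient vertex-cuts in graphs that exclude a fixed graph $H$ as an induced minor and a fixed biclique $K_{t,t}$ as a subgraph. Costs and weights are arbitrary nonnegative integers written in binary, and the running time is polynomial for every fixed $\epsilon$. In graphs that exclude a fixed minor, the running time improves to $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial of fixed degree. This strengthens the pseudo-polynomial $(7/3+\epsilon)$-approximation of Amir, Krauthgamer and Rao for planar graphs, in both the ratio and the class of graphs.

In the same graphs we find vertex separators of cost within $1+\epsilon$ of the optimum, when the balance may be relaxed by $\epsilon$. Known hardness results show, under complexity assumptions, that neither of the two exclusions suffices on its own for quotient vertex-cuts.

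The main tool is a structural theorem. Once a bounded number of suitable vertices are made integral, the undecided part of a typical fractional vertex-cut carries almost no flow, and can be broken cheaply into pieces that are rounded separately.

**Keywords:** approximation scheme, excluded minor, induced minor, quotient cut, vertex separator

## 1. INTRODUCTION

Divide-and-conquer algorithms on graphs depend on finding a cheap set of vertices whose removal splits off much of the graph. To make this precise, take an $n$-vertex graph $G(V,E)$ with nonnegative integer costs $c$ and weights $w$ on its vertices. Write $W:=w(V)>0$, and let $N$ be the bit length of the input. A partition $(A,B,C)$ of $V$, with empty parts allowed, is a *vertex-cut* if no edge joins $A$ to $B$. The *minimum quotient vertex-cut problem* asks to minimize the *quotient cost*

$$q(A,B,C):=\frac{c(C)}{\min\{w(A),w(B)\}+w(C)},$$

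which is $\infty$ when the denominator vanishes. The *vertex-separator problem* asks to minimize $c(C)$ subject to $\max\{w(A),w(B)\}\le\frac23W$.

For planar graphs, Amir, Krauthgamer and Rao [1] approximate the minimum quotient cost within $1+\frac43(1+\epsilon)$ in time $O(Wn^{3+2/\epsilon})$. Their ratio approaches $4/3$ or $1$ under assumptions on the optimal cut. Their algorithm searches for curves in the plane, so it is tied to planarity. We show that ratio $1+\epsilon$ needs neither an embedding nor an assumption on the optimal cut, and that it is attainable even in classes with arbitrarily large clique minors.

### 1.1 Related work

Feige, Hajiaghayi and Lee [8] approximate quotient vertex-cuts within $O(\sqrt{\log n})$ in general graphs, and within a constant depending on $h$ in $K_h$-minor-free graphs. The decompositions of Conroy and Filtser [6] bring this constant to $O(\log h)$. Kolmogorov and Spalding-Jamieson [12] give an $O(\sqrt{\log h})$ pseudo-approximation for vertex separators in these graphs.

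Flows and vertex-cuts in string graphs and induced-minor-free graphs are studied in [18, 15, 13, 7]. A constant factor pseudo-approximation is known for string graphs; see [12, Table 1]. None of these ratios approaches $1$.

For edge-cuts, the minimum quotient can be computed exactly in planar graphs, in pseudo-polynomial time [20], and edge expansion can be computed exactly in graphs of bounded genus [21]. Fox, Klein and Mozes [9] give a bicriteria approximation scheme for planar bisection. Arora, Ge and Sinop [2] obtain ratio $1+\epsilon$ for sparsest cut when small sets expand much better than the optimal cut. We make no such assumption.

### 1.2 Our results

Recall that $H$ is an *induced minor* of $G$ if it can be obtained from $G$ by deleting vertices and contracting edges. Our main result (Theorem 5.1) is a deterministic $(1+\epsilon)$-approximation for minimum quotient vertex-cuts with the following running times.

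- If $G$ has no induced minor $H$ and no subgraph $K_{t,t}$, the time is $N^{(1/\epsilon)^{O_{H,t}(1)}}$.
- If $G$ has no $K_h$ minor, the time is $2^{(1/\epsilon)^{O_h(1)}}N^{O(1)}$, where the exponent of $N$ is an absolute constant.

The first case covers every proper minor-closed class, and also all $K_{t,t}$-free intersection graphs of curves in the plane (string graphs). For example, it covers grids with both diagonals in every cell, which have arbitrarily large clique minors.

In the same graphs and within the same time bounds, we find a vertex-cut with $\max\{w(A),w(B)\}\le(\frac23+\epsilon)W$ that costs at most $1+\epsilon$ times an optimal vertex separator (Theorem 5.4). Proposition 5.5 derives from known hardness results that both exclusions are needed in Theorem 5.1.

### 1.3 Techniques

We relax a vertex-cut by giving each vertex a subinterval of $[0,1]$. Rounding at a random threshold preserves the expected cost, but it may destroy the balance. Balance is preserved if the *undecided* vertices, those whose label depends on the threshold, form components of small weight. Each component can then have its own threshold.

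The only obstacle to creating such components cheaply is a multicommodity flow through the undecided vertices. To rule it out, we consider a distribution over fractional cuts, and use its mean to choose a bounded set $Z$ on which the cuts must be integral. We then draw two cuts independently, and a flow path from each. In a minor-free graph these paths must meet with constant probability.

We show that they rarely do. Far from $Z$, every small ball attracts little flow. Close to $Z$, a vertex is seldom undecided. This limits both how much of the first path lies near $Z$, and how often the second cut is undecided there.

With an excluded induced minor, the two paths need only pass next to each other. We control this event in the Sherali–Adams hierarchy [23], using a convex potential.

Several ingredients come from earlier work. Forcing flow paths to cross is the method of [4, 18, 15], and Lemma 2.2 adapts the random embedding argument of Korhonen and Lokshtanov [13]. Conditioning until a potential stabilizes follows [3, 22]. Rounding inside the ellipsoid method follows [5, 11], and cutting around balls goes back to [16].

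**Organization.** Section 2 introduces fractional cuts and flows. Section 3 proves the structural theorem and its extension to induced minors. Section 4 rounds the resulting cuts, and Section 5 derives the approximation schemes.

## 2. PRELIMINARIES

Throughout, $G$ has no induced minor $H$ and no subgraph $K_{t,t}$. Adding to $H$ a vertex adjacent to all others preserves this hypothesis, so we assume that $H$ has no isolated vertices. In the *minor-free case*, $G$ has no $K_h$ minor, where $h\ge2$. We then take $H=K_h$ and $t=h$, which is valid because $K_{h,h}$ has a $K_h$ minor.

Constants hidden in bounds on parameters may depend on $H$ and $t$. "Polynomial time" refers to a polynomial of absolute degree in the bit length of the data.

We assume that all costs are at least $1$. To arrange this, replace $c$ by $\lceil 3nW/\epsilon\rceil c+1$. In both of our problems this loses a factor of at most $1+\epsilon$ if the old optimum is positive. If the old optimum is zero, the new one is at most $n$, and any $2$-approximation has old cost zero.

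### 2.1 Fractional vertex-cuts

A *fractional cut* $f$ gives each vertex $v$ an interval $[l^f_v,r^f_v]\subseteq[0,1]$, so that the intervals of adjacent vertices intersect. These are linear constraints. Put $x^f_v:=r^f_v-l^f_v$ and

$$c(f):=\sum_v c(v)x^f_v,\qquad w_A(f):=\sum_v w(v)(1-l^f_v),\qquad w_B(f):=\sum_v w(v)r^f_v .$$

Note that $w_A(f)+w_B(f)\ge W$.

We identify the labels $A,B,C$ with the intervals $[0,0],[1,1],[0,1]$. We call $f$ *integral on* $Z$ if every vertex of $Z$ has one of these three intervals. A vertex-cut is thus a fractional cut, with $w_A=w(A\cup C)$, $w_B=w(B\cup C)$, and quotient cost $c(f)/\min\{w_A,w_B\}$.

For $\theta\in(0,1]$, the *threshold cut* $f\langle\theta\rangle$ puts $v$ in $A$ if $r^f_v<\theta$, in $B$ if $l^f_v\ge\theta$, and in $C$ otherwise. It is a vertex-cut. There are $O(n)$ distinct threshold cuts, and their average over a uniform $\theta$ is $f$.

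Given $0<\eta\le1/10$, a vertex is *undecided* if an endpoint of its interval lies in $(\eta,1-\eta)$. Let $U(f)$ be the set of undecided vertices, and put $s_f(v):=\min\{r^f_v,1-l^f_v\}$. The definitions give

$$v\in U(f)\ \Longrightarrow\ s_f(v)>\eta\ \text{ and }\ \max\{l^f_v,1-r^f_v\}>\eta, \tag{1}$$

$$s_f(v)\le s_f(u)+x^f_v\ \text{ if } uv\in E,\qquad s_f(z)=x^f_z\ \text{ if $f$ is integral at } z. \tag{2}$$

### 2.2 Flows

Let $\pi(v):=w(v)/W$ and $\kappa>0$. A *$\kappa$-flow in* $U\subseteq V$ is a random path $P$ in $G[U]$, possibly empty or a single vertex, such that for all $u,v$,

$$\Pr[P\text{ starts at }u\text{ and ends at }v]\le\pi(u)\pi(v),\qquad \Pr[v\in P]\le c(v)/\kappa .$$

Its *value* is $\Pr[P\neq\emptyset]$. Let $\Phi_\kappa(U)$ be the maximum value. By linear programming duality,

$$\Phi_\kappa(U)=\min_{y\ge0}\Big\{\frac{c\cdot y}{\kappa}+\sum_{u,v\in U}\pi(u)\pi(v)\max\{0,1-d_y(u,v)\}\Big\}. \tag{3}$$

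Here $d_y(u,v)$ is the least $y$-length of a $u$–$v$ path in $G[U]$, counting both ends, and is $\infty$ if there is no such path. Using a variable for each distance, an optimal $y$ can be found in polynomial time.

We need a weighted form of the Kővári–Sós–Turán bound [14].

**LEMMA 2.1.** *Let $\mu_1,\mu_2$ be measures of mass at most $1$ on two finite sets. Let $e(u,v)\in[0,1]$, and put $d:=\sum_{u,v}\mu_1(u)\mu_2(v)e(u,v)$.*

*(i) For all integers $a,b\ge 1$, $\ \int\prod_{i\le a,\,j\le b}e(u_i,v_j)\,d\mu_1^a\,d\mu_2^b\ge d^{ab}$.*

*(ii) If $e$ is the adjacency function of a bipartite graph with no $K_{t,t}$, and every point has measure at most $\alpha$, then $d^{t^2}\le t^2\alpha$.*

PROOF. For (i), complete both measures to probability measures by adding points on which $e$ vanishes. By Jensen's inequality, applied twice, the integral is

$$\mathbb E_{u_1,\dots,u_a}\Big(\mathbb E_v\prod_i e(u_i,v)\Big)^b\ \ge\ \Big(\mathbb E_v\big(\mathbb E_u e(u,v)\big)^a\Big)^b\ \ge\ d^{ab}.$$

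For (ii), take $a=b=t$ with the original measures. The product vanishes unless two $u_i$ or two $v_j$ coincide, and such tuples have measure at most $2\binom t2\alpha$. $\square$

Two vertex sets *touch* if they intersect or are joined by an edge.

**LEMMA 2.2.** *There is an integer $a=a(H)$ such that two independent copies of a $\kappa$-flow of value at least $\beta$ touch with probability at least $p(\beta):=\beta^a/a$. In the minor-free case, they intersect with at least this probability.*

PROOF. Let $J$ be the bipartite graph obtained by replacing every edge of $H$ with a path of four edges. Let its sides have sizes $a_1,a_2$, and direct its edges from the first side to the second.

Map the vertices of $J$ to independent samples from $\pi$. For each edge $e$ of $J$, mapped to a pair $(u,v)$, draw a path $P_e$ independently: it equals a given $u$–$v$ path $Q$ with probability $\Pr[P=Q]/(\pi(u)\pi(v))$, and is empty with the remaining probability. Each $P_e$ is distributed as $P$, and the paths of two vertex-disjoint edges are independent. By Lemma 2.1(i), all the paths are nonempty with probability at least $\beta^{a_1a_2}$.

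Suppose that all paths are nonempty, and that paths of vertex-disjoint edges never touch. For $i\in V(H)$, let $R_i$ be the union of the paths of the edges of $J$ at $i$. For $ij\in E(H)$, let $R_{ij}$ be the union of the paths of the two middle edges that replace $ij$. All these sets are connected. The set $R_{ij}$ meets $R_i$ and $R_j$, and no other pair of these sets touches.

For each $ij\in E(H)$, take a shortest path from $R_i$ to $R_j$ within $R_{ij}$, and add its interior to one of $R_i,R_j$. The resulting sets are disjoint and connected, and two of them are adjacent exactly when the corresponding vertices of $H$ are. So $H$ is an induced minor of $G$, a contradiction. If we assume only that paths of vertex-disjoint edges are disjoint, the same construction gives $H$ as a minor.

A union bound over pairs of edges proves the lemma, with $a=\max\{a_1a_2,|E(J)|^2\}$. $\square$

### 2.3 Lengths and balls

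Let $x\ge0$ be vertex lengths, and let $\rho>0$. The length $x(P)$ of a path counts all its vertices. Split $P$ into as few subpaths as possible, each having length at most $\rho$ or being a single vertex. We call these the *$\rho$-pieces* of $P$. Two consecutive pieces have total length more than $\rho$, so

$$P\text{ has at most }1+2x(P)/\rho\text{ pieces.} \tag{4}$$

For $z\in S\subseteq V$, let $\mathrm{Ball}_S(z,r)$ consist of the vertices $v$ that are reached from $z$ by a path in $G[S]$ whose length, *not counting $v$*, is at most $r$. This set is connected. Let $N_S(z)$ be the set of vertices outside $S$ that have a neighbor in $\mathrm{Ball}_S(z,2\rho)$.

**LEMMA 2.3.** *Let $P$ be a $\kappa$-flow, and put $\mu(v):=\pi(v)+c(v)x_v/(\rho\kappa)$. Then*

$$\Pr[P\text{ meets }\mathrm{Ball}_S(z,\rho)\text{ and avoids }N_S(z)]\le\mu(\mathrm{Ball}_S(z,2\rho)).$$

PROOF. Let $Y:=\mathrm{Ball}_S(z,2\rho)$. The path starts in $Y$ with probability at most $\pi(Y)$.

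Suppose that the event holds and $P$ starts outside $Y$. Follow $P$ backwards from a vertex of $\mathrm{Ball}_S(z,\rho)$ to the first vertex outside $Y$. That vertex is in $S$, since $P$ avoids $N_S(z)$. Hence the vertices traversed before it have total length more than $\rho$, and $x(P\cap Y)>\rho$. Markov's inequality and $\mathbb E\,x(P\cap Y)\le\sum_{v\in Y}c(v)x_v/\kappa$ finish the proof. $\square$

### 2.4 Where is the difficulty?

Giving every vertex the interval $[\frac12,\frac12]$ yields a balanced fractional cut of cost zero, so some integrality must be imposed. It matters where. In a large star, a few integral leaves achieve nothing, since they can be placed in $C$. An integral center lets us round all the leaves independently.

In a general input, the role of the center may be played by a large region, and that region may move when we impose integrality and solve the relaxation again. We therefore choose $Z$ against the *mean* of a distribution of fractional cuts, and prove that it works for a typical member.

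## 3. STRUCTURAL THEOREM

This section shows that a bounded amount of integrality leaves almost no flow among the undecided vertices. Section 3.1 states this for the minor-free case, and Section 3.2 proves it. Section 3.3 extends it to the general case.

### 3.1 Definitions and basic structural theorem

Fix $0<\eta\le1/10$, $0<\beta\le1$, $L\ge1$ and $\kappa>0$. A *random fractional cut* always has finite support. We use the parameters

$$p:=p(\beta),\qquad \sigma:=\frac{p\eta^2}{160L},\qquad \rho:=\frac{\sigma\eta}{24},\qquad M:=\frac{3L}{\rho},$$

$$\delta:=\frac{p}{20M},\qquad \alpha:=\frac{(\delta/M)^{t^2}}{t^2},\qquad m:=\Big\lceil\frac{3M}{\alpha}\Big\rceil .$$

Observe that $m=(L/\beta\eta)^{O(1)}$.

**THEOREM 3.1 (BASIC STRUCTURAL THEOREM).** *Let $G$ be $K_h$-minor-free. Given $x\ge0$ with $c\cdot x\le L\kappa$, one can find in polynomial time a set $Z$ of at most $m$ vertices with the following property. If a random fractional cut $f$ is always integral on $Z$, and $\mathbb E\,x^f_v\le x_v$ for all $v$, then*

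$$\mathbb E\,\Phi_\kappa(U(f))<\beta .$$

### 3.2 Proof of basic structural theorem

We first construct $Z$. We then treat the vertices that are seldom undecided, and finally count the intersections of two flow paths. Apart from the set $Z_2$ below, the first two steps also apply in the general case.

#### 3.2.1 A bounded set of centers

Call $v$ *short* if $x_v\le\rho$, and *long* otherwise. Let $S$ be the set of short vertices and $\Lambda$ the set of long ones. We omit the subscript $S$ from $\mathrm{Ball}_S$ and $N_S$, and take $\mu$ as in Lemma 2.3. Then $\mu(V)\le M$ and $c(\Lambda)\le M\kappa$. By (4), the expected number of $\rho$-pieces of a $\kappa$-flow is also at most $M$.

Let $Z:=Z_0\cup Z_1\cup Z_2$, where:

- $Z_0$ is a maximal set of short vertices $z$ with $\mu(\mathrm{Ball}(z,2\rho))>\delta$ whose balls $\mathrm{Ball}(z,2\rho)$ are pairwise disjoint;
- $Z_1$ is the set of long vertices of cost more than $\alpha\kappa$;
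- $Z_2$ is a maximal set of short vertices $z$ with $c(N(z)\setminus Z_1)>\delta\kappa$ whose balls $\mathrm{Ball}(z,2\rho)$ are pairwise disjoint.

These sets can be found greedily, and $|Z_0|,|Z_1|\le M/\alpha$.

To bound $|Z_2|$, form a bipartite graph by joining each $z\in Z_2$ to the vertices of $N(z)\setminus Z_1$. It has no $K_{h,h}$, since contracting the balls would give a $K_{h,h}$ minor of $G$. Put the uniform probability measure on $Z_2$, and the measure $c(v)/(M\kappa)$ on $\Lambda\setminus Z_1$. The density $d$ of Lemma 2.1 exceeds $\delta/M$, so $|Z_2|\ge1/\alpha$ would contradict part (ii) of that lemma. Hence $|Z|\le m$.

Now let $f$ be as in the theorem, and put $s(v):=\mathbb E\,s_f(v)$. By (2),

$$s(v)\le s(u)+x_v\ \text{ for } uv\in E,\qquad s(z)\le x_z\ \text{ for } z\in Z. \tag{5}$$

**PROPOSITION 3.2.** *If $z$ is short and $s(z)>\sigma$, then $\mu(\mathrm{Ball}(z,2\rho))\le\delta$. In the minor-free case, also $c(N(z)\setminus Z_1)\le\delta\kappa$.*

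PROOF. If a bound fails, then by maximality $\mathrm{Ball}(z,2\rho)$ meets $\mathrm{Ball}(z',2\rho)$ for some $z'$ in $Z_0$ or $Z_2$, respectively. The common vertex is short, so a path of length at most $5\rho$ joins $z'$ to $z$. Then (5) gives $s(z)\le5\rho\le\sigma$. $\square$

#### 3.2.2 Vertices that are seldom undecided

Draw $f$, and then draw $P$ from a maximum $\kappa$-flow in $U(f)$. The resulting path is a $\kappa$-flow of value $\mathbb E\,\Phi_\kappa(U(f))$, and it avoids $Z$. By (1) and Markov's inequality, it obeys the additional capacity bound

$$\Pr[v\in P]\le\frac{c(v)}{\kappa}\Pr[v\in U(f)]\le\frac{c(v)\,s(v)}{\kappa\eta}. \tag{6}$$

Let $(f',P')$ be an independent copy of $(f,P)$. The point of the next proof is that the vertices of $P$ with $s\le\sigma$ are covered by subpaths of length about $\sigma$, whose expected number is bounded independently of $\sigma$.

**PROPOSITION 3.3.** *With probability at most $p/10$, the path $P$ contains a vertex $u$ with $s(u)\le\sigma$ and $s_{f'}(u)>\eta/2$.*

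PROOF. Scan $P$ and form *blocks*. The *head* of a new block is the first vertex with $s\le\sigma$ that is not yet covered. The block extends along $P$ as long as the vertices after the head have total length at most $\sigma$.

To count the blocks, put $y_v:=\min\{x_v,\sigma\}$ if $s(v)\le2\sigma+x_v$, and $y_v:=0$ otherwise. Then $s(v)y_v\le3\sigma x_v$, so (6) gives $\mathbb E\,y(P)\le3\sigma L/\eta$.

For each block except the last, consider its vertices after the head, together with the next vertex of $P$. They have total $x$-length more than $\sigma$, and by (5) each satisfies $s(v)\le2\sigma+x_v$. Their total $y$-length is therefore at least $\sigma$. These vertex sets are disjoint for different blocks, so the expected number of blocks is at most $1+3L/\eta\le4L/\eta$.

The blocks are independent of $f'$. On a block $Q$ with head $v$, (2) bounds $s_{f'}$ by $s_{f'}(v)+x^{f'}(Q\setminus\{v\})$. This bound has expectation at most $2\sigma$, so it exceeds $\eta/2$ with probability at most $4\sigma/\eta$. The total probability is at most $16\sigma L/\eta^2=p/10$. $\square$

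#### 3.2.3 Two paths rarely meet

PROOF OF THEOREM 3.1. We bound the probability that $P$ and $P'$ share a vertex $u$, in three cases.

*Case 1: $u$ is long.* Both paths avoid $Z_1$, so this has probability at most $\sum_{v\in\Lambda\setminus Z_1}(c(v)/\kappa)^2\le\alpha M\le\delta M$.

*Case 2: $s(u)\le\sigma$.* Since $u\in U(f')$, we have $s_{f'}(u)>\eta$. By Proposition 3.3 this has probability at most $p/10$.

*Case 3: $u$ is short and $s(u)>\sigma$.* Condition on $P$. In each $\rho$-piece that contains a short vertex with $s>\sigma$, choose one such vertex $z$. The piece lies in $\mathrm{Ball}(z,\rho)$. By Lemma 2.3 and Proposition 3.2, the path $P'$ meets this ball with probability at most $\delta+c(N(z)\setminus Z_1)/\kappa\le2\delta$. So this case has probability at most $2\delta M$.

The sum is $p/10+3\delta M<p$. By Lemma 2.2, the value of $P$ is less than $\beta$. $\square$

### 3.3 Extension to induced minors

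In the general case $Z_2$ may be large, and the paths may touch without meeting. We compensate with a stronger relaxation.

A *pseudo-distribution of level $k$* gives, for every set $Y$ of at most $k$ vertices, a distribution over the vertex-cuts of $G[Y]$. These distributions must agree under restriction. This is a linear system of size $n^{O(k)}$.

Let $\tau$ be a labeling of $|\tau|\le k-2$ vertices that has positive probability. Define $f_\tau$ by

$$l_v:=\Pr[v\in B\mid\tau],\qquad r_v:=\Pr[v\in B\cup C\mid\tau].$$

This is a fractional cut, because $v\in B$ forces every neighbor of $v$ into $B\cup C$. We call $\bar f:=f_\emptyset$ the *marginal*.

Conditioning on $\tau$ gives a pseudo-distribution of level $k-|\tau|$. To *reveal* a vertex is to sample its label and condition on it. This preserves the marginal in expectation.

Define the potential

$$\Psi(f):=\sum_v c(v)\,(x^f_v)^2\big(9+(l^f_v)^2\big),\qquad\text{so that}\qquad 0\le\Psi(f)\le10\,c(f).$$

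A pseudo-distribution of level at least $m+3$ is *$\xi$-stable* if, for every adaptive way of revealing at most $m+1$ vertices, the resulting marginal $g$ satisfies $\mathbb E\,\Psi(g)\le\Psi(\bar f)+\xi$.

**THEOREM 3.4.** *Let $G$ have no induced minor $H$ and no subgraph $K_{t,t}$. There is $\gamma>0$, independent of $G$ and $\kappa$, with $1/\gamma=(L/\beta\eta)^{O(1)}$, for which the following holds. Given a $\gamma\kappa$-stable pseudo-distribution with $c(\bar f)\le L\kappa$, one can find in polynomial time a set $Z$ of at most $m$ vertices such that the marginal $f$ obtained by revealing $Z$ satisfies $\mathbb E\,\Phi_\kappa(U(f))<\beta$.*

The proof uses two properties of $\Psi$.

**PROPOSITION 3.5.** *If a random fractional cut $g$ has mean $\bar g$, then*

$$\mathbb E\,\Psi(g)-\Psi(\bar g)\ \ge\ \frac14\sum_v c(v)\,\mathbb E\Big[(x^g_v-x^{\bar g}_v)^2+(x^{\bar g}_v)^2(l^g_v-l^{\bar g}_v)^2\Big].$$

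PROOF. On $[0,1]^2$, the second derivative of $x^2(9+l^2)$ in direction $(\Delta x,\Delta l)$ is

$$2(9+l^2)\Delta x^2+8xl\,\Delta x\,\Delta l+2x^2\Delta l^2\ \ge\ 2\Delta x^2+x^2\Delta l^2,$$

since $8|x\,\Delta x\,\Delta l|\le16\Delta x^2+x^2\Delta l^2$. At time $\theta$ on the segment from $(\bar x,\bar l)$ to $(\bar x+\Delta x,\bar l+\Delta l)$, the first coordinate is at least $(1-\theta)\bar x$. The remainder of the first-order Taylor expansion is therefore at least

$$\int_0^1(1-\theta)\big(2\Delta x^2+(1-\theta)^2\bar x^2\Delta l^2\big)\,d\theta=\Delta x^2+\tfrac14\bar x^2\Delta l^2 .$$

The linear term has mean zero. Summing over the vertices proves the claim. $\square$

Call $v$ *exposed* in $g$ if $x^g_v\ge\rho/2$ and $\max\{l^g_v,1-r^g_v\}\ge\eta/2$. Let $T(g,z)$ consist of the vertices that are exposed in $g$ and adjacent to the end of a path that starts at $z$ and has $x^g$-length at most $3\rho$. Put

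$$I(g):=\max\{c(T(g,z)) : s_g(z)\ge\sigma\},$$

with $I(g):=0$ if there is no such $z$.

**PROPOSITION 3.6.** *Let $g$ be the marginal of a pseudo-distribution of level at least $3$. Revealing a suitable vertex increases $\Psi$, in expectation, by at least $\sigma\rho^2\eta^2I(g)/2048$.*

PROOF. Assume $I(g)>0$, and reveal a vertex $z$ that attains it. Since $s_g(z)\ge\sigma$ and $x^g_z\le3\rho\le\sigma/2$, each of the labels $A$ and $B$ has probability at least $\sigma/2$ at $z$. Conditioning on either multiplies all lengths by at most $2/\sigma$. A path of length at most $3\rho$ then has length at most $\eta/4$.

Let $v\in T(g,z)$. As adjacent intervals intersect, $z\in A$ forces $l_v\le\eta/4$, and $z\in B$ forces $1-r_v\le\eta/4$. Since $v$ is exposed, one of these outcomes moves an endpoint of its interval by at least $\eta/4$. It thus changes $x_v$ or $l_v$ by at least $\eta/8$. The contribution of $v$ in Proposition 3.5 is at least $\frac14c(v)\cdot\frac\sigma2\cdot(\frac\rho2)^2(\frac\eta8)^2$. $\square$

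PROOF OF THEOREM 3.4. Use the notation of Section 3.2 with $x:=x^{\bar f}$ and $Z:=Z_0\cup Z_1$. The cut $f$ is integral on $Z$ and has mean $\bar f$. Hence Proposition 3.3 and the first assertion of Proposition 3.2 apply.

Put $\gamma_1:=2048\gamma/(\sigma\rho^2\eta^2)$. Apply stability to revealing the vertex of Proposition 3.6, either at once or after revealing $Z$. Since $\mathbb E\,\Psi(f)\ge\Psi(\bar f)$, we obtain

$$I(\bar f)\le\gamma_1\kappa,\qquad \mathbb E\,I(f)\le\gamma_1\kappa. \tag{7}$$

Say that $v$ *deviates* in $f$ if $|x^f_v-x_v|>\rho/2$, or if $v$ is long and $|l^f_v-l^{\bar f}_v|>\rho/2$. By stability and Proposition 3.5, the expected cost of the deviating vertices is at most $16\gamma\kappa/\rho^4$. The capacity bounds on $P$ and $P'$ hold conditionally on $(f,f')$. So, except with probability $64\gamma/\rho^4$, no vertex of $P\cup P'$ deviates in $f$ or in $f'$.

Outside this exceptional event, two facts hold.

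- Every short vertex of $P\cup P'$ has length at most $3\rho/2$ in both $f$ and $f'$.
- Every long vertex of $P\cup P'$ is exposed in each of $f,f',\bar f$. Indeed, its three lengths are at least $\rho/2$, corresponding endpoints differ by at most $2\rho\le\eta/2$, and (1) applies in $f$ or in $f'$.

We now bound the probability that the exceptional event fails and some $u\in P$ and $u'\in P'$ are equal or adjacent.

*Case 1: both are long.* Equality has probability at most $\delta M$, as before. For adjacency, take two copies of $\Lambda\setminus Z_1$, joined according to the edges of $G$, each with measure $c(v)/(M\kappa)$. This bipartite graph has no $K_{t,t}$, so by Lemma 2.1(ii) its density is at most $\delta/M$. Adjacency thus has probability at most $M^2\cdot\delta/M=\delta M$.

*Case 2: both are short and $s(u)\le\sigma$.* By (1) and (2), $s_{f'}(u)\ge s_{f'}(u')-3\rho/2>\eta/2$. By Proposition 3.3 this has probability at most $p/10$.

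*Case 3: both are short and $s(u)>\sigma$.* Choose vertices $z$ in the $\rho$-pieces of $P$ as in Section 3.2.3. Then $u'\in\mathrm{Ball}(z,\rho)$ for the vertex $z$ chosen in the piece of $u$.

For a fixed $z$, the path $P'$ meets this ball while avoiding $N(z)$ with probability at most $\delta$. If $P'$ meets $N(z)$, it does so at a vertex exposed in $\bar f$, which lies in $T(\bar f,z)$. Concavity of the minimum gives $s_{\bar f}(z)\ge s(z)>\sigma$, so by (7) the path $P'$ meets $T(\bar f,z)$ with probability at most $\gamma_1$. This case has probability at most $M(\delta+\gamma_1)$.

*Case 4: $u$ is short and $u'$ is long.* Split $P$ into $3\rho$-pieces with respect to the lengths $x^f$. Since $\mathbb E\,x^f(P)\le\mathbb E\,c(f)/\kappa\le L$, the expected number of pieces is at most $M$.

The piece of $u$ has $x^f$-length at most $3\rho$. Its first vertex $z$ is undecided in $f$, so $s_f(z)>\eta\ge\sigma$. Moreover $u'\in T(f,z)$. Given $(f,P)$, the path $P'$ meets each such set $T(f,z)$ with probability at most $I(f)/\kappa$. This case therefore has probability at most

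$$\Pr[I(f)>\delta\kappa]+\delta M\le\gamma_1/\delta+\delta M.$$

By symmetry, the same bound holds when $u$ is long and $u'$ is short.

Altogether, the paths touch with probability at most

$$\frac p{10}+5\delta M+\Big[\frac{64\gamma}{\rho^4}+\gamma_1\Big(M+\frac2\delta\Big)\Big].$$

Choose $\gamma$ so that the bracket equals $p/2$. The total is then $0.85p$, and Lemma 2.2 completes the proof. $\square$

## 4. ALGORITHM FOR STRUCTURED CUTS

We now round a fractional cut whose undecided vertices carry little flow. This section uses only the excluded induced minor.

**THEOREM 4.1.** *Let $G$ have no induced minor $H$, and let $0<\eta\le1/10$. There is $K=\eta^{-O(1)}$ with the following property. Given a fractional cut $f$ and $\kappa>0$ with $\Phi_\kappa(U(f))\le\eta^2/2$, one can find in polynomial time a vertex-cut $(A,B,C)$ with*

$$c(C)\le(1+3\eta)c(f)+K\kappa,$$

$$w(A\cup C)\ge w_A(f)-3\eta W,\qquad w(B\cup C)\ge w_B(f)-3\eta W.$$

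**Algorithm outline.** We delete a cheap set of vertices that breaks $U(f)$ into light components (Section 4.1). A linear program then selects a threshold for each component (Section 4.2).

### 4.1 A small flow yields light components

**PROPOSITION 4.2.** *There is $K=\eta^{-O(1)}$, with $K\ge1$, such that whenever $\Phi_\kappa(U)\le\eta^2/2$, one can find in polynomial time a set $X\subseteq U$ with $c(X)\le K\kappa$ for which every component of $G[U\setminus X]$ has weight at most $\eta W$.*

PROOF. In this proof, put $\beta:=\eta^2/2$, $\rho:=1/12$ and $\delta:=p(\beta)/50$. We describe a phase that splits off some light sets and leaves a set $S$ with $\Phi_{\kappa/2}(S)\le\beta$.

Take an optimal $y$ in (3), and use it as the length function. Then $c\cdot y\le\kappa$. A set $Q\subseteq U$ whose pairwise distances are at most $1/2$ has $\pi(Q)^2/2\le\beta$, and so

$$w(Q)\le\eta W. \tag{8}$$

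Put $\mu(v):=\pi(v)+2c(v)y_v/(\rho\kappa)$. This is the measure of Lemma 2.3 for $\kappa/2$, and $\mu(U)\le25$.

Move the vertices with $y_v>\rho$ into $X$, at cost at most $12\kappa$. Let $S$ be the rest of $U$. While some $z\in S$ has $\mu(\mathrm{Ball}_S(z,2\rho))>\delta$, do the following.

Let $d(v)$ be the distance from $z$ to $v$ in $G[S]$, counting both ends. For a uniform $\theta\in[2\rho,3\rho]$, the set $\{v\in S: d(v)-y_v\le\theta<d(v)\}$ has expected cost at most $c\cdot y/\rho\le12\kappa$. Choose $\theta$ for which its cost is at most $12\kappa$, add this set to $X$, and remove $\mathrm{Ball}_S(z,\theta)$ from $S$. The removed vertices that are not in $X$ have $d(v)\le\theta\le1/4$. They have no neighbor in the new $S$, and by (8) they weigh at most $\eta W$.

Each iteration removes measure more than $\delta$, so the phase costs at most $12\kappa(1+25/\delta)$.

Now let $P,P'$ be independent copies of a $(\kappa/2)$-flow in the final set $S$. We have $\mathbb E\,y(P)\le2$, so by (4) the expected number of $\rho$-pieces of $P$ is at most $49$. All of them have length at most $\rho$. If $P'$ touches a piece with first vertex $z$, then it meets $\mathrm{Ball}_S(z,\rho)$. Since $P'$ stays in $S$, Lemma 2.3 bounds this probability by $\delta$. The paths thus touch with probability at most $49\delta<p(\beta)$, and Lemma 2.2 gives $\Phi_{\kappa/2}(S)<\beta$.

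Repeat the phase with $(S,\kappa/2)$ in place of $(U,\kappa)$, until $\kappa\le1/2$. At that point an optimal $y$ has $\sum_v y_v\le c\cdot y\le1/2$, so (8) applies to every remaining component. The costs of the phases form a geometric series, and we may take $K:=24(1+25/\delta)$. $\square$

### 4.2 Light components yield a vertex-cut

PROOF OF THEOREM 4.1. Apply Proposition 4.2 to $U(f)$, and put $X$ in $C$. A vertex outside $U(f)$ has the same label for all thresholds in $(\eta,1-\eta)$, and we give it that label.

For each component of $G[U(f)\setminus X]$, these thresholds give $O(n)$ possible labelings. Any combination of them is a vertex-cut, because the two ends of an edge that avoids $X$ are labeled according to a common threshold.

Suppose that every component uses a uniform threshold in $(\eta,1-\eta)$. A vertex $v\notin X$ is then in $C$ with probability at most $x^f_v/(1-2\eta)\le(1+3\eta)x^f_v$. Every vertex $v$ is in $B\cup C$ with probability at least $r^f_v-\eta$, and in $A\cup C$ with probability at least $1-l^f_v-\eta$.

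Consider the linear program that chooses a distribution over the labelings of each component. It minimizes $\mathbb E\,c(C)$ subject to

$$\mathbb E\,w(A\cup C)\ge w_A(f)-\eta W,\qquad \mathbb E\,w(B\cup C)\ge w_B(f)-\eta W.$$

By the preceding paragraph, its optimum is at most $(1+3\eta)c(f)+K\kappa$.

Besides nonnegativity, the program has one equation per component and two inequalities. In a basic optimal solution, at most two components therefore use more than one labeling. Give each of these its cheapest labeling. The cost does not increase, and each of the two weights drops by at most $2\eta W$. $\square$

## 5. IMPLICATIONS AND APPLICATIONS

For $0<\epsilon\le1/2$, put $\eta:=\epsilon^2/5120$, and take $K$ from Theorem 4.1. Put $\beta:=\eta^3$ and $L:=4K/(\epsilon\eta)$, and take $m$ and $\gamma$ from Section 3. Finally, let

$$k:=\Big\lceil\frac{20(m+1)K}{\eta^2\gamma}\Big\rceil+m+3 .$$

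Both $m$ and $k$ are $(1/\epsilon)^{O(1)}$.

### 5.1 Quotient vertex-cuts

**THEOREM 5.1.** *For $0<\epsilon\le1/2$, a vertex-cut whose quotient cost is at most $1+\epsilon$ times the minimum can be found deterministically:*

*(a) in time $2^{(1/\epsilon)^{O_h(1)}}N^{O(1)}$, with an absolute exponent of $N$, if $G$ has no $K_h$ minor;*

*(b) in time $N^{(1/\epsilon)^{O_{H,t}(1)}}$, if $G$ has no induced minor $H$ and no subgraph $K_{t,t}$.*

It suffices to find a cut of quotient cost at most $(1+\epsilon)^2\lambda$, given a number $\lambda>0$ that is at least the optimum. We then try $\lambda=(1+\epsilon)^i/(10W)$ for $i=0,1,\dots$ until $\lambda\ge c(V)$, discard the runs that fail or exceed the time bound, return the best cut, and rescale $\epsilon$. This also covers an optimum of zero, since a quotient cost below $1/W$ is zero.

Fix such a $\lambda$, and put

$$\lambda':=(1+\epsilon)\lambda\le2\lambda,\qquad \kappa:=\eta\lambda W/K,\qquad \Gamma(f):=\lambda'w_B(f)-c(f).$$

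Let $f^*=(A^*,B^*,C^*)$ be an optimal cut with $w(B^*)\le w(A^*)$, and put $D:=w_B(f^*)>0$. Then $c(C^*)\le\lambda D$ and $\Gamma(f^*)\ge\epsilon\lambda D$.

The rounding errors of Theorem 4.1 are proportional to $W$, whereas $D$ may be much smaller than $W$. Each of the two algorithms therefore either finds a good cut directly, or passes to fractional cuts for which these errors are affordable.

#### 5.1.1 Excluded minors

Call a fractional cut $f$ *admissible* if $w_A(f)=w_B(f)$ and $\Gamma(f)\ge0$. Let $x^*$ be the indicator vector of $C^*$ multiplied by $\lambda'W/(\epsilon\lambda D)$.

**PROPOSITION 5.2.** *Given $x\ge0$ and $Z\subseteq V$, one can find one of the following in time $2^{O(|Z|)}$ times a polynomial:*

*(i) a random fractional cut $f$, always admissible and integral on $Z$, with $\mathbb E\,x^f\le x$;*

*(ii) a vertex-cut of quotient cost at most $\lambda'$;*

*(iii) a vector $y\ge0$ with $y\cdot x<y\cdot x^*$.*

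PROOF. The existence of (i) is a linear feasibility problem. For each labeling $\tau$ of $Z$, it has a probability $p_\tau$ and a point in the $p_\tau$-scaled polytope of admissible cuts that agree with $\tau$.

If this problem is infeasible, duality and scaling give a vector $y\ge0$ such that

$$y\cdot x<\lambda'W\le y\cdot x^f\quad\text{for all admissible $f$ that are integral on }Z. \tag{9}$$

(If there is no such $f$, take $y=0$.)

For each $\tau$, maximize $\Gamma(f)-y\cdot x^f$ over the fractional cuts that agree with $\tau$ and satisfy $w_B(f)\le w_A(f)$. The cut $f^*$ is feasible for one of these programs. So if no maximum is positive, then $y(C^*)\ge\Gamma(f^*)\ge\epsilon\lambda D$. This gives $y\cdot x^*\ge\lambda'W$, which is outcome (iii).

Otherwise some $f$ has positive objective value, and so does one of its threshold cuts $g$. This cut agrees with $f$ on $Z$. If $w_B(g)>w_A(g)$, then a convex combination $g'$ of $f$ and $g$ satisfies $w_A(g')=w_B(g')$ and

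$$0\le y\cdot x^{g'}<\Gamma(g')\le\lambda'W,$$

contradicting (9). Hence $w_B(g)\le w_A(g)$ and $\Gamma(g)>0$, which is outcome (ii). $\square$

PROOF OF THEOREM 5.1(a). Run the ellipsoid method [10] on the unknown body

$$R:=\{x : x\ge x^*,\ c\cdot x\le L\kappa\}.$$

Here $L\kappa=4\lambda W/\epsilon$, so $c\cdot x^*\le L\kappa/2$. Thus $R$ lies in $[0,L\kappa]^V$ and contains a cube of side $L\kappa/(2c(V))$.

If a query $x$ violates $x\ge0$ or $c\cdot x\le L\kappa$, the violated constraint separates it from $R$. For any other query, compute $Z$ by Theorem 3.1 and apply Proposition 5.2. Outcome (iii) separates $x$ from $R$. By the volume bound, outcome (i) or (ii) must occur within polynomially many queries, each of polynomial bit length.

Outcome (ii) is the desired cut. In outcome (i), Theorem 3.1 shows that one of the at most $3^m$ cuts $f$ in the support has $\Phi_\kappa(U(f))<\beta\le\eta^2/2$. Find it using (3), and round it by Theorem 4.1. Since $w_A(f)=w_B(f)\ge W/2$, the quotient cost is at most

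$$\frac{(1+3\eta)\lambda'w_B(f)+\eta\lambda W}{w_B(f)-3\eta W}\le\frac{1+5\eta}{1-6\eta}\,\lambda'\le(1+\epsilon)^2\lambda.\qquad\square$$

#### 5.1.2 Excluded induced minors

Call a pseudo-distribution of level $k$ *proper* if $w_B(f_\tau)\le w_A(f_\tau)$ whenever $f_\tau$ is defined. Constraints of this kind become linear after multiplication by $\Pr[\tau]$.

**PROPOSITION 5.3.** *In time $N^{O(k)}$ one can find either a vertex-cut of quotient cost at most $\lambda'$, or a proper pseudo-distribution of level $k$ with $\Gamma(\bar f)\ge\epsilon^2\lambda W/128=40\eta\lambda W$.*

PROOF. The algorithm maximizes $\Gamma(\bar f)$ over proper pseudo-distributions. In addition, for every power of two $D'\le W$, it looks for a pseudo-distribution of level $k$ with

$$w_B(f_\tau)\le D'\ \text{ for all }\tau,\qquad c(\bar f)\le\lambda D',\qquad\Gamma(\bar f)\ge\epsilon\lambda D'/2, \tag{10}$$

and examines the threshold cuts of its marginal. Suppose that none of these cuts has quotient cost at most $\lambda'$. We show that the maximum of $\Gamma$ is large enough.

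If $D\ge\epsilon W/32$, the distribution concentrated on $f^*$ shows this. Otherwise, take $D'$ with $D\le D'<2D$. The cut $f^*$ shows that (10) is feasible. Let $g$ be the marginal of the solution found, and put

$$\theta_0:=\frac{2D'}{W}<\frac\epsilon8,\qquad j:=\Big\lfloor\frac{\epsilon}{8\theta_0}\Big\rfloor\ge\frac{\epsilon W}{32D'} .$$

For $\theta\ge\theta_0$, Markov's inequality gives $w_B(g\langle\theta\rangle)\le D'/\theta\le W/2\le w_A(g\langle\theta\rangle)$. By our supposition, $\Gamma(g\langle\theta\rangle)\le0$ for these $\theta$.

Form a new pseudo-distribution as follows. On each set of at most $k$ vertices, take $j$ independent samples from the solution of (10). Give each vertex the largest of its $j$ labels, in the order $A<C<B$. The result is again a vertex-cut of the induced subgraph, and the distributions agree under restriction.

The new pseudo-distribution is proper. Indeed, condition on the labels of up to $k-2$ vertices in all $j$ samples. By (10) and a union bound, the conditional marginal has $w_B\le jD'\le W/2$. Conditioning only on the largest labels gives an average of such marginals.

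The new marginal $\hat g$ is obtained by applying $\psi(\theta):=1-(1-\theta)^j$ to all endpoints in $g$. It is therefore the average of the cuts $g\langle\theta\rangle$ with density $\psi'$. The function $\psi'$ is nonincreasing, with $\psi'(0)=j$ and $\psi'(\theta_0)\ge j(1-\epsilon/8)$.

The product $\Gamma(g\langle\theta\rangle)\,(\psi'(\theta)-\psi'(\theta_0))$ is nonnegative for $\theta\ge\theta_0$. For $\theta<\theta_0$ it is at least $-\frac{j\epsilon}{8}c(g\langle\theta\rangle)$. Integrating over $\theta$ gives

$$\Gamma(\hat g)\ \ge\ \psi'(\theta_0)\Gamma(g)-\frac{j\epsilon}8c(g)\ \ge\ j\epsilon\lambda D'\Big(\frac7{16}-\frac18\Big)\ \ge\ \frac{\epsilon^2\lambda W}{128}.\qquad\square$$

PROOF OF THEOREM 5.1(b). Apply Proposition 5.3, and assume that it returns a pseudo-distribution. Put

$$\Theta(f):=\Gamma(f)+\frac\eta{10}\Psi(f),\qquad \xi:=\frac{\eta\gamma\kappa}{10(m+1)} .$$

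Every fractional cut satisfies

$$\Gamma(f)\le\Theta(f)\le\lambda'w_B(f)-(1-\eta)c(f)\le2\lambda W. \tag{11}$$

In particular, $\Theta(f)\ge0$ implies $c(f)\le3\lambda W\le L\kappa$.

By enumeration, find $\tau$ that maximizes $\Theta(f_\tau)-\xi|\tau|$. Comparison with the empty labeling gives $\Theta(f_\tau)\ge40\eta\lambda W$ and $|\tau|\le2\lambda W/\xi\le k-m-3$.

Condition on $\tau$. By maximality, revealing at most $m+1$ further vertices raises $\Theta$ by at most $(m+1)\xi=\eta\gamma\kappa/10$. It preserves $\Gamma$ in expectation, so it raises $\Psi$ by at most $\gamma\kappa$ in expectation. The conditioned pseudo-distribution is thus $\gamma\kappa$-stable.

Reveal the set $Z$ of Theorem 3.4, and let $f$ be the resulting marginal. By Markov's inequality, $\Phi_\kappa(U(f))>\eta^2/2$ with probability at most $2\eta$. By Proposition 3.5, $\mathbb E\,\Theta(f)\ge40\eta\lambda W$, so (11) shows that $\Theta(f)\ge20\eta\lambda W$ with probability at least $10\eta$.

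Some outcome $f$ therefore has both $\Phi_\kappa(U(f))\le\eta^2/2$ and $\Theta(f)\ge20\eta\lambda W$. Find it by enumeration, and round it by Theorem 4.1. Using (11),

$$c(C)\le(1-\eta)c(f)+13\eta\lambda W\le\lambda'w_B(f)-7\eta\lambda W<\lambda'\big(w_B(f)-3\eta W\big).$$

By properness, the denominator of the quotient cost is at least $w_B(f)-3\eta W$. Hence the quotient cost is less than $\lambda'$. $\square$

### 5.2 Separators

**THEOREM 5.4.** *Let $0<b\le1$ and $0<\epsilon\le1/2$. In each of the two cases of Theorem 5.1, and within the same time bound, one can find a vertex-cut with $\max\{w(A),w(B)\}\le(1-b+\epsilon)W$. Its cost is at most $1+\epsilon$ times the minimum cost of a vertex-cut with $\max\{w(A),w(B)\}\le(1-b)W$.*

PROOF. Let $f^*=(A^*,B^*,C^*)$ be an optimal cut. Try the budgets $F=(1+\eta)^i/2$ for $i=0,1,\dots$, and consider the first one with $F\ge c(C^*)$. Put $\kappa:=\eta F/K$, so that $2F\le L\kappa$. Call a fractional cut $f$ *feasible* if $c(f)\le F$ and $w_A(f),w_B(f)\ge bW$. The cut $f^*$ is feasible. We look for a feasible $f$ with $\Phi_\kappa(U(f))<\beta$.

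In case (a), run the ellipsoid method on $\{x : x\ge x^{f^*},\ c\cdot x\le2F\}$, which contains a cube of side $F/c(V)$. For a query $x\ge0$ with $c\cdot x\le2F$, compute $Z$ by Theorem 3.1. Test whether some random cut, always feasible and integral on $Z$, has $\mathbb E\,x^f\le x$. If not, duality gives $y\ge0$ with $y\cdot x<y\cdot x^{f^*}$, which separates $x$ from the body. So the test succeeds within polynomially many queries, and Theorem 3.1 supplies $f$.

In case (b), find a pseudo-distribution of level $k$ in which every $f_\tau$ is feasible. Condition on a labeling $\tau$ that maximizes $\Psi(f_\tau)-|\tau|\gamma\kappa/(m+1)$. Since $0\le\Psi\le10F$, we have $|\tau|\le k-m-3$, and by maximality the result is $\gamma\kappa$-stable. Theorem 3.4 supplies $f$.

Theorem 4.1 now gives a cut of cost at most $(1+4\eta)F$ with $w(A),w(B)\le(1-b+3\eta)W$. If $c(C^*)=0$, this cost is less than $1$, and hence zero. Otherwise $F\le(1+\eta)c(C^*)$, and the cost is at most $(1+\epsilon)c(C^*)$. $\square$

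### 5.3 Both exclusions are needed

This section uses two external results, on which nothing above depends.

The first is from the recent preprint [19]. For every constant factor, it is NP-hard to approximate Uniform Sparsest Cut, with nonnegative rational edge capacities, within that factor.

The second is [17, Lemma 9]. Assume the Small Set Expansion Hypothesis, and let $\delta>0$. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ from the case that it contains no $K_{\delta n,\delta n}$.

**PROPOSITION 5.5.** *(i) Given the result of [19], it is NP-hard to approximate minimum quotient vertex-cuts within any constant factor in graphs with no subgraph $K_{2,2}$.*

*(ii) Under the Small Set Expansion Hypothesis, it is NP-hard to approximate them within any constant factor below $3/2$ in graphs that exclude three isolated vertices as an induced minor.*

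PROOF. (i) We use the subdivision noted in [1]. Scale the capacities to integers. Subdivide every edge by a vertex of weight $0$ whose cost is the capacity of the edge. Give the original vertices weight $1$, and a cost too large for them to be deleted by a constant factor approximation. The new graph has no $4$-cycle. Its optimum is the minimum quotient of an edge-cut, which after scaling is within a factor of $2$ of the sparsest cut value.

(ii) Take the complement of the bipartite graph, with unit costs and weights. It is covered by two cliques, so it has no induced minor consisting of three isolated vertices.

In the first case, the biclique gives a cut of quotient cost $(1+2\delta)/(3/2+\delta)$. In the second case, a cut with an empty side has quotient cost at least $1$. If both $A$ and $B$ are nonempty, they lie in different cliques and form a biclique of the original graph. The smaller one has size $i<\delta n$, and $|C|\ge n-i$. The quotient cost is then at least $(n-i)/n>1-\delta$. Letting $\delta$ be small proves the claim. $\square$

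## 6. CONCLUDING REMARKS

The constants in our algorithms are very large, and we have not tried to reduce them. For excluded induced minors, the exponent of $N$ depends on $\epsilon$, because stability refers to all small sets of vertices. We have not proved a running time of the form in Theorem 5.1(a) for that case.

Theorem 5.4 relaxes the balance, and our rounding does not remove this relaxation. Finally, the hard instances in Proposition 5.5(ii) have an arbitrary bipartite graph between two cliques. They leave room for approximation schemes in dense classes with more geometric structure, such as disk graphs.
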